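\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,hyperref}
\newcommand{\F}{\mathsf F_H}
\newcommand{\FP}{\mathsf F^{*}_H}
\newcommand{\FT}{\mathsf F^{T}_H}
\newcommand{\MM}{\mathsf M_H}
\newcommand{\Base}{\mathsf S}
\newcommand{\LL}{\mathscr L}
\newcommand{\Alg}{\mathfrak A}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Up}{Up}

\begin{document}
\title{A Lindstr\"om Theorem for Fitting's Modal Logic over a Complete Heyting Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Lindstr\"om Theorem over a Complete Heyting Algebra}
\institute{}
\maketitle

\begin{abstract}
We prove a Lindstr\"om theorem for Fitting's modal logic with truth constants over an arbitrary complete Heyting algebra $H$, on crisp or on $H$-valued frames. In an abstract extension that is compact in all signatures and invariant under $H$-valued bisimulations, every formula agrees in value with a patching of modal formulas along a cover of $1$. The Tarski Union Property is not assumed. We determine the algebras over which the logic satisfies a graded form of compactness. Over these algebras the patchings form the greatest invariant extension with that property. Fitting's logic is itself compact and maximal exactly when $H$ is finite. For finite $H$, the same argument removes the Tarski Union Property and the restriction to crisp frames from Das's theorem on the language with exact truth tests.
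\end{abstract}

\section{Introduction}

In Fitting's many-valued modal logic, formulas and accessibility relations take values in a finite Heyting algebra whose elements are named by constants~\cite{fitting1,fitting2}. The semantics makes sense over any complete Heyting algebra $H$. Maruyama~\cite{maruyama} studied a finite-valued variant in which tests $T_\ell$ for the individual values take the place of the constants. Bisimulations and Hennessy--Milner theorems for many-valued modal logics have been developed both for crisp frames~\cite{marti} and for many-valued ones~\cite{ekn,fan,nguyen,stankovic}.

The modal Lindstr\"om theorems of de Rijke~\cite{derijke} and van Benthem~\cite{vanbenthem} combine bisimulation invariance with finite depth and with compactness and relativization, respectively; see also~\cite{btv}. Otto and Piro~\cite{ottopiro} used compactness and the Tarski Union Property to characterize the global modality and the guarded fragment. Badia and Olkhovikov~\cite{bo} obtained a many-valued modal theorem over a finite MTL-chain.

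The closest predecessor of this paper is the theorem of Das~\cite{das}. It concerns Maruyama's language over a finite Heyting algebra and crisp frames. It states that a compact, strongly bisimulation invariant extension with the Tarski Union Property defines no new classes of pointed models at the value $1$. Das asks about replacing the union property, about many-valued accessibility, about the need for the tests, and about defining all values of a formula by a single modal formula. The method is confined to finite algebras, because over an infinite algebra the tests destroy compactness.

We work over an arbitrary complete Heyting algebra, with crisp or $H$-valued frames, and without the union property. Our base language is Fitting's, with constants and without tests, and invariance refers to $H$-valued bisimulations. A \emph{patch} is an expression $\bigvee_i(a_i\wedge\psi_i)$, where $\bigvee_i a_i=1$ in $H$, the modal formulas $\psi_i$ share a finite signature, and $\psi_i$ agrees with $\psi_j$ below $a_i\wedge a_j$. We prove the following.
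\begin{enumerate}[(1)]
\item Every formula of a compact invariant extension has the same values as a patch (Theorem~\ref{thm:main}). A weaker hypothesis, graded compactness, is enough.
\item Graded compactness holds exactly when $H$ is locally a Boolean power of a finite algebra, with a distributivity condition added for crisp frames (Theorem~\ref{thm:adm}). The patches then form the greatest graded compact invariant extension. Ordinary compactness holds for all profinite Heyting algebras and, on $H$-valued frames, for all complete Boolean algebras.
\item Fitting's logic is compact and maximal if and only if $H$ is finite (Theorem~\ref{thm:finite}).
\item For finite $H$, Das's theorem holds without the union property. It also holds on $H$-valued frames, with $\Diamond$ included in the language (Theorem~\ref{thm:tests}). On crisp frames we determine which extension formulas are definable by a single formula of Maruyama's language (Corollary~\ref{cor:single}).
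\end{enumerate}

The route through unravelling and saturation, with fresh variables as markers of witnesses, comes from~\cite{ottopiro,bo,das}. We add two ingredients. In place of the tests we use the maps $a\mapsto(a\to u)\to u$, which take values in Boolean algebras and which compactness forces to preserve all meets. In place of an elementary chain we use axioms that select, at every state, a best approximation to a successor type. As in~\cite{das}, compactness is required in all signatures, and our proof adds uncountably many variables. This convention matters: in the coalgebraic framework of Kurz and Venema~\cite{kv}, where the type of structure is fixed, compactness and bisimulation invariance do not characterize basic modal logic.

Section~\ref{sec:base} presents the languages. Section~\ref{sec:abstract} defines abstract extensions and draws algebraic consequences from compactness. Section~\ref{sec:sat} contains the saturation argument, and Section~\ref{sec:adm} classifies the algebras. The maximality theorems are proved in Section~\ref{sec:max}, and Section~\ref{sec:end} lists remaining questions.

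\section{Fitting's modal logic over a complete Heyting algebra}
\label{sec:base}

Let $H$ be a complete Heyting algebra with $0\ne1$. A \emph{cover} is a subset of $H$ with join $1$. A \emph{signature} is any set $\tau$ of variables. The formulas of $\F(\tau)$ are given by
\[
\varphi::=p\mid a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\Box\varphi\mid\Diamond\varphi
\qquad(p\in\tau,\ a\in H).
\]
A $\tau$-model is a triple $M=(W,R,V)$ with $W\neq\varnothing$, $R:W\times W\to H$ and $V:\tau\to H^W$. It is \emph{crisp} if $R$ takes values in $\{0,1\}$. We write $\varphi(m)$, or just $\varphi(x)$, for the value of $\varphi$ at a pointed model $m=(M,x)$. Constants denote themselves, connectives act pointwise, and
\[
\Box\varphi(x)=\bigwedge_y\bigl(R(x,y)\to\varphi(y)\bigr),\qquad
\Diamond\varphi(x)=\bigvee_y\bigl(R(x,y)\wedge\varphi(y)\bigr).
\]
We fix one of two semantics: all models (\emph{$H$-valued frames}), or crisp models only (\emph{crisp frames}). Statements that mention neither hold for both. We write $\varphi\equiv\psi$ if the two formulas have equal values everywhere, and $\varphi\equiv_1\psi$ if they take the value $1$ at the same pointed models.

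For finite $H$ we also use the tests $T_\ell$ ($\ell\in H$), where $T_\ell(a)$ is $1$ if $a=\ell$ and $0$ otherwise. Adding them to $\F$ gives $\FT$. Deleting from $\FT$ all constants except $0$ and $1$ gives $\MM$. On crisp frames, $\Box(T_\ell\varphi\to\varphi)$ has value $\ell$ whenever some successor gives $\varphi$ the value $\ell$. Hence, on crisp frames,
\begin{equation}\label{eq:dia}
\Diamond\varphi\equiv\bigvee_{\ell\in H}\bigl(T_0\Box T_0T_\ell\varphi\wedge\Box(T_\ell\varphi\to\varphi)\bigr),
\end{equation}
and $\MM$ is a definitional extension of Maruyama's language as used in~\cite{das}. For infinite $H$, the set $\{T_0T_\ell p:\ell\in H\}$ would be finitely satisfiable and unsatisfiable.

\subsection{Bisimulations}

We use the relational form of fuzzy bisimulation; see~\cite{fan,nguyen}. An \emph{$H$-bisimulation} between $\tau$-models $M$ and $K$ is a map $Z:W_M\times W_K\to H$ such that, for all states and all $p\in\tau$,
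\begin{align*}
Z(x,y)&\le p(x)\leftrightarrow p(y),\\
Z(x,y)\wedge R_M(x,x')&\le\textstyle\bigvee_{y'}\bigl(R_K(y,y')\wedge Z(x',y')\bigr),\\
Z(x,y)\wedge R_K(y,y')&\le\textstyle\bigvee_{x'}\bigl(R_M(x,x')\wedge Z(x',y')\bigr).
\end{align*}
It is \emph{two-valued} if its values lie in $\{0,1\}$. Between crisp models, the two-valued bisimulations are the ordinary ones.

\begin{proposition}\label{prop:inv}
If $Z$ is an $H$-bisimulation, then $Z(x,y)\le\varphi(x)\leftrightarrow\varphi(y)$ for all $\varphi\in\F(\tau)$. If $H$ is finite and $Z$ is two-valued, this holds for all $\varphi\in\FT(\tau)$.
\end{proposition}
\begin{proof}
We use induction. Meeting the second condition on $Z$ with $\Box\psi(y)$, and with $\psi(x')$, gives respectively
\[
Z(x,y)\wedge R_M(x,x')\wedge\Box\psi(y)\le\psi(x'),\qquad
Z(x,y)\wedge R_M(x,x')\wedge\psi(x')\le\Diamond\psi(y).
\]
Together with symmetry, this settles the modal cases. The other cases are immediate.\qed
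\end{proof}

The \emph{unravelling} of $(M,w)$ has as states the finite sequences in $W$ that start with $w$. A sequence inherits the valuation of its last entry. The edge from a sequence ending in $x$ to its extension by $y$ has weight $R(x,y)$, and all other weights are $0$. The graph of the last-entry map is a two-valued bisimulation, and crisp models have crisp unravellings.

\subsection{Locality and patches}

For $a\in H$, the interval $\dn a=[0,a]$ is a complete Heyting algebra. The map $c\mapsto a\wedge c$ from $H$ onto $\dn a$ preserves implication and all meets and joins. Let $M^a$ and $\psi^a$ be obtained by applying this map to the weights and valuation of $M$ and to the constants of $\psi\in\F(\tau)$. By induction,
\begin{equation}\label{eq:loc}
a\wedge\psi(M,x)=\psi^a(M^a,x).
\end{equation}
For the same reason, the relation $a\wedge f\equiv a\wedge g$ between $H$-valued functions on pointed models is a congruence for $\wedge,\vee,\to,\Box,\Diamond$.

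\begin{definition}
A \emph{patch} over $\tau$ is a set $\pi\subseteq H\times\F(\tau_0)$, for some finite $\tau_0\subseteq\tau$, whose first coordinates form a cover and which satisfies $a\wedge a'\wedge\psi\equiv a\wedge a'\wedge\psi'$ for all $(a,\psi),(a',\psi')\in\pi$. Its value is
\[
\pi(m)=\bigvee_{(a,\psi)\in\pi}\bigl(a\wedge\psi(m)\bigr).
\]
The set of patches over $\tau$ is denoted by $\FP(\tau)$.
\end{definition}

We identify $\psi$ with the patch $\{(1,\psi)\}$. If $(a,\psi)\in\pi$, then $a\wedge\pi\equiv a\wedge\psi$. Since the first coordinates form a cover, it follows that
\begin{equation}\label{eq:meet}
\pi(m)=\bigwedge_{(a,\psi)\in\pi}\bigl(a\to\pi(m)\bigr)=\bigwedge_{(a,\psi)\in\pi}\bigl(a\to\psi(m)\bigr).
\end{equation}
Conversely, let $\tau$ be finite and let $f$ be a function on pointed $\tau$-models. If for each $a$ in some cover there is $\psi_a\in\F(\tau)$ with $a\wedge f\equiv a\wedge\psi_a$, then the pairs $(a,\psi_a)$ form a patch with value $f$.

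\section{Abstract extensions and graded compactness}
\label{sec:abstract}

We follow the framework of~\cite{bo,das}.

\begin{definition}
Let $\Base$ be $\F$, $\FT$ or $\MM$. An \emph{abstract extension} $\LL$ of $\Base$ gives, for each signature $\tau$, a set $\LL(\tau)\supseteq\Base(\tau)$ of formulas, each having a value in $H$ at each pointed $\tau$-model. We require:
\begin{enumerate}[(i)]
\item $\LL(\tau)$ is the union of the sets $\LL(\tau_0)$ for finite $\tau_0\subseteq\tau$;
\item values are unchanged by isomorphisms and by passing to a reduct whose signature still contains the formula;
\item $\LL(\tau)$ is closed, up to $\equiv$, under the connectives and modalities of $\Base$, and these and the formulas of $\Base$ keep their meaning.
\end{enumerate}
An extension of $\F$ is \emph{invariant} if $Z(x,y)\le\varphi(x)\leftrightarrow\varphi(y)$ for all its formulas $\varphi$ and all $H$-bisimulations $Z$. For extensions of $\FT$ or $\MM$, \emph{invariant} means that this holds for two-valued $Z$.
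\end{definition}

On crisp frames the second notion is the strong bisimulation invariance of~\cite{das}. We write $\LL\le\LL'$ if, for all $\tau$, each formula of $\LL(\tau)$ is $\equiv$-equivalent to one of $\LL'(\tau)$. We write $\LL\equiv\LL'$ if this holds in both directions. The relations $\le_1$ and $\equiv_1$ between logics are defined in the same way from $\equiv_1$.

The degrees of consistency and validity are
\[
\con(\Gamma)=\bigvee_m\Gamma(m),\quad\text{where }\Gamma(m)=\bigwedge_{\gamma\in\Gamma}\gamma(m),
\qquad\text{and}\qquad\val(\varphi)=\bigwedge_m\varphi(m).
\]
A set $\Gamma$ is \emph{satisfiable} if $\Gamma(m)=1$ for some $m$.

\begin{definition}
$\LL$ is \emph{compact} if, in every signature, finitely satisfiable sets are satisfiable. It is \emph{graded compact} if, for all $\tau$ and all $\Gamma\subseteq\LL(\tau)$,
\[
\con(\Gamma)=\bigwedge\{\con(G):G\subseteq\Gamma\text{ finite}\}.
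\]
\end{definition}

\begin{lemma}\label{lem:graded}
A compact invariant extension of $\F$ or $\FT$ is graded compact.
\end{lemma}
\begin{proof}
Let $c$ be the meet of the $\con(G)$. Clearly $\con(\Gamma)\le c$. Take a new variable $q$ and put
\[
\Gamma'=\{c\to\Diamond q\}\cup\{\Box(q\to\gamma):\gamma\in\Gamma\}.
\]
Given a finite $G\subseteq\Gamma$, choose a set of pointed models on which $G$ takes all its possible values. Form their disjoint union, and add a root with an edge of weight $1$ to each distinguished point. By invariance, values at the old states are unchanged. Interpret $q$ as $\bigwedge G$. At the root, $\Diamond q$ has value $\con(G)\ge c$, and $\Box(q\to\gamma)$ has value $1$ for $\gamma\in G$. Thus $\Gamma'$ is finitely satisfiable. At a point $x$ satisfying it,
$c\le\bigvee_y(R(x,y)\wedge q(y))\le\bigvee_y\Gamma(y)\le\con(\Gamma)$.\qed
\end{proof}

\begin{proposition}\label{prop:patch}
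$\FP$ is an invariant abstract extension of $\F$. It is compact if $\F$ is, and graded compact if $\F$ is.
\end{proposition}
\begin{proof}
By the congruence property, $\Box\pi$ is the value of the patch $\{(a,\Box\psi):(a,\psi)\in\pi\}$, and likewise for $\Diamond$. For a binary connective $\circ$ use the pairs $(a\wedge a',\psi\circ\psi')$. Proposition~\ref{prop:inv} gives $a\wedge Z(x,y)\le\pi(x)\leftrightarrow\pi(y)$ for each first coordinate $a$ of $\pi$. Taking the join over $a$ gives invariance.

For a set $\Gamma$ of patches let $\Gamma^\circ=\{a\to\psi:(a,\psi)\in\pi\in\Gamma\}$. By~\eqref{eq:meet}, $\Gamma^\circ(m)=\Gamma(m)$ for all $m$. Also, for each finite $G'\subseteq\Gamma^\circ$ there is a finite $G\subseteq\Gamma$ with $G(m)\le G'(m)$ for all $m$. Both compactness claims follow.\qed
\end{proof}

For $u\in H$ put $\neg_ua=a\to u$ and $h_u(a)=\neg_u\neg_ua$. We use the following standard facts about nuclei (see~\cite{johnstone}). The map $h_u$ is a closure operator that preserves finite meets. Its fixed points form a complete Boolean algebra $B_u$ with least element $u$, in which meets are computed as in $H$. As a map $H\to B_u$, it preserves all joins.

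From here to the end of Section~\ref{sec:sat}, $\Base$ is either $\F$ or, for finite $H$, $\FT$. Moreover, $\LL$ is a graded compact abstract extension of $\Base$.

\begin{lemma}[Continuity]\label{lem:cont}
For every nonempty downward directed family $(a_i)$ in $H$ and every $b\in H$,
\[
\Bigl(\bigwedge_i a_i\Bigr)\to b=\bigvee_i(a_i\to b).
\]
Consequently, each $h_u$ preserves all meets.
\end{lemma}
\begin{proof}
Let $a=\bigwedge_ia_i$, and let $v$ be the right-hand side. Clearly $v\le a\to b$. Let $\Gamma$ consist of $(p\to b)\to v$ and all the formulas $p\to a_i$. Each finite subset is satisfied by giving $p$ a suitable value $a_i$, so $\con(\Gamma)=1$. For every $m$ we have $\Gamma(m)\le p(m)\to a$. Hence $\Gamma(m)\wedge(a\to b)\le p(m)\to b$, and so $\Gamma(m)\wedge(a\to b)\le v$. The join over $m$ gives $a\to b\le v$.

Taking $b=u$, we get $h_u(a)=\neg_u\bigvee_i\neg_ua_i=\bigwedge_ih_u(a_i)$. An arbitrary meet is a directed meet of finite meets, so $h_u$ preserves it.\qed
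\end{proof}

\begin{lemma}[Uniform covering]\label{lem:cover}
Let $\Theta\subseteq\LL(\tau)$ be upward directed in the pointwise order. If $\bigvee_{\theta\in\Theta}\theta(m)=1$ for every $m$, then $\bigvee_{\theta\in\Theta}\val(\theta)=1$.
\end{lemma}
\begin{proof}
Let $u=\bigvee_\theta\val(\theta)$ and $\Gamma=\{\neg_u\theta:\theta\in\Theta\}$. Then $\Gamma(m)=\neg_u1=u$ for every $m$, so $\con(\Gamma)=u$. For $\theta\in\Theta$, Lemma~\ref{lem:cont} gives
\[
\neg_u\con(\{\neg_u\theta\})=\bigwedge_mh_u(\theta(m))=h_u(\val(\theta))=u.
\]
Thus $h_u(\con(\{\neg_u\theta\}))=1$. By directedness, $h_u(\con(G))=1$ for all finite $G\subseteq\Gamma$. Graded compactness and Lemma~\ref{lem:cont} now yield $u=h_u(\con(\Gamma))=1$.\qed
\end{proof}

For a nonempty finite $F\subseteq H$ put $e_F=\bigwedge_{a\in H}\bigvee_{f\in F}(a\leftrightarrow f)$. Lemma~\ref{lem:cover}, applied to the formulas $\bigvee_{f\in F}(p\leftrightarrow f)$, gives
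\begin{equation}\label{eq:eF}
\bigvee_Fe_F=1.
\end{equation}

\section{Saturation without elementary chains}
\label{sec:sat}

Fix a finite signature $\tau$. For $\Phi\subseteq\Base(\tau)$, the degree to which two pointed models agree on $\Phi$ is
\[
E_\Phi(m,n)=\bigwedge_{\psi\in\Phi}\bigl(\psi(m)\leftrightarrow\psi(n)\bigr).
\]
We write $E$ for $E_{\Base(\tau)}$. The language may be uncountable, but countable parts of it suffice locally.

\begin{lemma}\label{lem:count}
There is a cover $C$ such that for each $e\in C$ some nonempty countable $\Phi\subseteq\Base(\tau)$ satisfies $e\wedge E_\Phi(m,n)\le E(m,n)$ for all $m,n$.
\end{lemma}
\begin{proof}
If $\Base=\FT$, the language is countable and we take $C=\{1\}$. Otherwise take the cover~\eqref{eq:eF}. For $e_F$, let $\Phi$ consist of the formulas whose constants lie in $F$. Suppose $\psi$ has the constants $c_1,\dots,c_r$. By distributivity, $e_F$ lies below the join of the elements $d_{\bar f}=\bigwedge_i(c_i\leftrightarrow f_i)$ for $\bar f\in F^r$. Replacing each $c_i$ by $f_i$ gives $\psi'\in\Phi$, and $d_{\bar f}\wedge\psi\equiv d_{\bar f}\wedge\psi'$ by~\eqref{eq:loc}. Hence $d_{\bar f}\wedge E_\Phi(m,n)\le\psi(m)\leftrightarrow\psi(n)$. Take the join over $\bar f$ and then the meet over $\psi$.\qed
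\end{proof}

A \emph{descending sequence} is a sequence $\chi=(\chi_k)_{k<\omega}$ in $\Base(\tau)$ with $\chi_{k+1}\le\chi_k$ pointwise. For each such $\chi$ and each $u\in H$, take a new variable $q=q_{u,\chi}$. Let $\tau^+$ be the enlarged signature. The \emph{selection axioms} are
\[
\sigma_{u,\chi,k}:=\Diamond\chi_k\to\bigl(\neg_u\neg_u\Diamond q\;\wedge\;\neg_u\Diamond(q\wedge\neg_u\chi_k)\bigr)\qquad(k<\omega).
\]
When $H=\{0,1\}$ and $u=0$, they say that $q$ marks successors which satisfy as much of the sequence $\chi$ as any successor does.

Let $\Delta$ stand for $T_1$ if $\Base=\FT$, and for the empty prefix if $\Base=\F$. Let $\Sigma$ be the set of all formulas $(\Delta\Box)^r\Delta\sigma_{u,\chi,k}$ with $r<\omega$. In every $\tau^+$-model,
\begin{equation}\label{eq:prop}
\Sigma(x)\le\sigma_{u,\chi,k}(x)\qquad\text{and}\qquad\Sigma(x)\wedge R(x,y)\le\Sigma(y).
\end{equation}

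\begin{lemma}[Selection]\label{lem:select}
For each finite $\Sigma_0\subseteq\Sigma$, every unravelling of a pointed $\tau$-model has a $\tau^+$-expansion in which $\Sigma_0$ has value $1$ everywhere.
\end{lemma}
\begin{proof}
Distinct pairs $(u,\chi)$ have distinct variables, and the prefixes preserve the property of having value $1$ everywhere. So it suffices to fix $u$, $\chi$ and $N<\omega$, and to make $\sigma_{u,\chi,k}$ hold everywhere for $k\le N$.

Give $q$ the value $0$ at the root. For a state $x$, put $c_k=\Diamond\chi_k(x)$ for $k\le N$, and $c_{N+1}=0$. For each one-step extension $y$ of $x$, define
\[
q(y)=\bigwedge_{k\le N}\bigl(c_k\to h_u(\chi_k(y))\bigr).
\]
This is unambiguous because $y$ determines $x$. We have $c_k\wedge q(y)\wedge\neg_u\chi_k(y)\le u$, and hence $c_k\le\neg_u\Diamond(q\wedge\neg_u\chi_k)(x)$.

It remains to prove $c_k\le h_u(d)$, where $d=\Diamond q(x)$. First, $\chi_k(y)\wedge\neg_uc_{k+1}\le q(y)$ for $k\le N$. Indeed, for $i\le k$ we have $\chi_k(y)\le h_u(\chi_i(y))$, and for $k<i\le N$ we have $\neg_uc_{k+1}\wedge c_i\le u\le h_u(\chi_i(y))$. Meeting with $R(x,y)$ and joining over $y$ gives
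\[
c_k\wedge\neg_uc_{k+1}\le d.
\]
Now use downward induction, starting from $c_{N+1}=0$. If $c_{k+1}\le h_u(d)$, then $\neg_ud\le\neg_uc_{k+1}$. So $c_k\wedge\neg_ud\le d\wedge\neg_ud\le u$, that is, $c_k\le h_u(d)$.\qed
\end{proof}

\begin{lemma}[Saturation]\label{lem:sat}
For every state $x$ of a $\tau^+$-model and every descending sequence $\chi$,
\[
\Sigma(x)\wedge\bigwedge_k\Diamond\chi_k(x)\le\bigvee_y\Bigl(R(x,y)\wedge\bigwedge_k\chi_k(y)\Bigr).
\]
\end{lemma}
\begin{proof}
Let $z$ be the left-hand side, let $u$ be the right-hand side, and put $q=q_{u,\chi}$. The selection axioms give $z\le\neg_u\neg_u\Diamond q(x)$. They also give $z\wedge R(x,y)\wedge q(y)\le h_u(\chi_k(y))$ for all $y$ and $k$. Since $h_u$ preserves all meets,
\[
z\wedge R(x,y)\wedge q(y)\le h_u\Bigl(R(x,y)\wedge\bigwedge_k\chi_k(y)\Bigr)\le h_u(u)=u.
\]
Thus $z\le\neg_u\Diamond q(x)$ as well, and therefore $z\le u$.\qed
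\end{proof}

\begin{proposition}[Hennessy--Milner property]\label{prop:hm}
For any $\tau^+$-models $M$ and $K$, the map
\[
Z(x,y)=\Sigma(x)\wedge\Sigma(y)\wedge E(x,y)
\]
is an $H$-bisimulation between their $\tau$-reducts. If $\Base=\FT$, it is two-valued.
\end{proposition}
\begin{proof}
The atomic condition is clear, and by symmetry we need only check the second condition. Let $z=Z(x,y)\wedge R_M(x,x')$. Take $e\in C$ and $\Phi=\{\psi_0,\psi_1,\dots\}$ as in Lemma~\ref{lem:count}. Using the values $\psi_i(x')$ as constants, put
\[
\chi_k=\bigwedge_{i\le k}\bigl(\psi_i\leftrightarrow\psi_i(x')\bigr).
\]
Since $\chi_k(x')=1$, we have $z\le E(x,y)\wedge\Diamond\chi_k(x)\le\Diamond\chi_k(y)$ for every $k$. Lemma~\ref{lem:sat} gives $z\le\bigvee_{y'}(R_K(y,y')\wedge E_\Phi(x',y'))$. Meet with $e$, apply Lemma~\ref{lem:count}, and join over $e\in C$ to obtain
\[
z\le\bigvee_{y'}\bigl(R_K(y,y')\wedge E(x',y')\bigr).
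\]
By~\eqref{eq:prop}, $z\wedge R_K(y,y')\le\Sigma(x')\wedge\Sigma(y')$. So $E$ may be replaced by $Z$ in the last display, as required.

Suppose $\Base=\FT$. Every member of $\Sigma$ begins with $T_1$ and so is two-valued. If $\psi(x)=\ell\ne\psi(y)$, then $T_\ell\psi$ shows that $E(x,y)=0$. Hence $Z$ is two-valued.\qed
\end{proof}

\begin{proposition}\label{prop:key}
If $\LL$ is also invariant, then $E(m,n)\le\varphi(m)\leftrightarrow\varphi(n)$ for all $\varphi\in\LL(\tau)$ and all pointed $\tau$-models $m,n$.
\end{proposition}
\begin{proof}
Put
\[
\Gamma_m=\Sigma\cup\{\theta\leftrightarrow\theta(m):\theta\in\Base(\tau)\cup\{\varphi\}\}.
\]
By invariance and Lemma~\ref{lem:select}, each finite subset of $\Gamma_m$ is satisfied at the root of an expansion of the unravelling of $m$. Hence $\con(\Gamma_m)=1$, and likewise $\con(\Gamma_n)=1$.

Let $m',n'$ be any pointed $\tau^+$-models, and put $g=\Gamma_m(m')\wedge\Gamma_n(n')\wedge E(m,n)$. Then $g\le\Sigma(m')\wedge\Sigma(n')\wedge E(m',n')$. Proposition~\ref{prop:hm} and invariance give $g\le\varphi(m')\leftrightarrow\varphi(n')$. Also $g\le\varphi(m)\leftrightarrow\varphi(m')$ and $g\le\varphi(n)\leftrightarrow\varphi(n')$. Therefore $g\le\varphi(m)\leftrightarrow\varphi(n)$. The join of these elements $g$ over all $m',n'$ is $E(m,n)$.\qed
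\end{proof}

\section{The algebras with a graded compact logic}
\label{sec:adm}

For a nonempty poset $P$ and a nontrivial complete Boolean algebra $B$, let $\Up(P,B)$ be the complete Heyting algebra of order-preserving maps $P\to B$. Its meets and joins are pointwise, and
\[
(a\to b)(i)=\bigwedge_{k\ge i}\bigl(\neg a(k)\vee b(k)\bigr).
\]
Write $\mathbf2=\{0,1\}$. The nontrivial finite Heyting algebras are the algebras $L=\Up(P,\mathbf2)$ with $P$ finite. For such $P$, the algebra $\Up(P,B)$ is the Boolean power of $L$, that is, the algebra $C(X,L)$ of locally constant maps from the Stone space $X$ of $B$ to $L$. Call $P$ \emph{image-finite} if each set $\{k:k\ge i\}$ is finite. The nontrivial profinite Heyting algebras are the algebras $\Up(P,\mathbf2)$ with $P$ image-finite~\cite{bb}.

Recall that $B$ is \emph{$(\omega,2)$-distributive} if every sequence $(b_n)$ in $B$ satisfies
\begin{equation}\label{eq:dist}
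\bigvee_{I\subseteq\omega}\Bigl(\bigwedge_{n\in I}b_n\wedge\bigwedge_{n\notin I}\neg b_n\Bigr)=1.
\end{equation}

\begin{definition}
$H$ is \emph{admissible} if it has a cover by elements $a$ with $\dn a\cong\Up(P_a,B_a)$, where $P_a$ is finite and $B_a$ is a complete Boolean algebra. For crisp frames we require in addition that each $B_a$ be $(\omega,2)$-distributive.
\end{definition}

The next proof reads formulas one coordinate at a time, as in Fitting's multiple-expert semantics~\cite{fitting2}. It uses Sikorski's extension theorem: a homomorphism from a subalgebra of a Boolean algebra into a complete Boolean algebra extends to the whole algebra~\cite{koppelberg}.

\begin{proposition}[Compactness]\label{prop:compact}
Let $H=\Up(P,B)$ with $P$ image-finite.
\begin{enumerate}[(i)]
\item On $H$-valued frames, $\F$ is compact.
\item On crisp frames, $\F$ is compact if $B=\mathbf2$, and graded compact if $B$ is $(\omega,2)$-distributive.
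\item If $P$ is finite and $B=\mathbf2$, then $\FT$ and $\MM$ are compact.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a signature. For a formula $\psi$ and $i\in P$, let $\psi^i$ be the $B$-valued function $m\mapsto\psi(m)(i)$. For any $B$-valued function $\alpha$ on pointed models, put $\Diamond_i\alpha(x)=\bigvee_y(R(x,y)(i)\wedge\alpha(y))$. Let $\Alg$ be the algebra generated by the functions $p^i$ and the constants $b\in B$ under the Boolean operations and the $\Diamond_i$. Formally, its elements are terms modulo pointwise equality. Each $\Diamond_i$ preserves finite joins and satisfies $\Diamond_i(b\wedge\alpha)=b\wedge\Diamond_i\alpha$ for $b\in B$. Every $\psi^i$ lies in $\Alg$, since
\[
(\varphi\to\psi)^i=\bigwedge_{k\ge i}(\varphi^k\to\psi^k),\qquad
(\Diamond\psi)^i=\Diamond_i\psi^i,\qquad
(\Box\psi)^i=\bigwedge_{k\ge i}\neg\Diamond_k\neg\psi^k.
\]
In case~(iii), $(T_\ell\psi)^i$ is a Boolean combination of the $\psi^k$. So the proofs of~(i) and~(ii) will also establish~(iii).

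A \emph{world} is a Boolean homomorphism $x:\Alg\to B$ that fixes $B$ pointwise.

\smallskip\noindent\emph{Claim 1.} Let $A\subseteq\Alg$ and $\beta\in B$. Suppose that $\beta\le b$ whenever $b\in B$ lies above a finite meet of members of $A$. Then some world $y$ satisfies $\beta\le y(\alpha)$ for all $\alpha\in A$.

Consider the filter generated by the elements $\beta\to\alpha$, $\alpha\in A$. If it contains $b\in B$, then $\neg\beta\le b$ and, by hypothesis, $\beta\le b$. So $b=1$, and $B$ embeds in the quotient of $\Alg$ by this filter. Sikorski's theorem extends the inverse of the embedding to the quotient, which gives $y$.

\smallskip
For worlds $x,y$ define
\[
R(x,y)(i)=\bigwedge_{\gamma\in\Alg}\bigl(y(\gamma)\to x(\Diamond_i\gamma)\bigr),\qquad V(p)(x)(i)=x(p^i).
\]
Both expressions are order-preserving in $i$.

\smallskip\noindent\emph{Claim 2.} Let $x$ be a world, and let $A\subseteq\Alg$ be nonempty and closed under binary meets. If $\beta\le x(\Diamond_i\alpha)$ for all $\alpha\in A$, then some world $y$ satisfies $\beta\le R(x,y)(i)\wedge y(\alpha)$ for all $\alpha\in A$.

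Apply Claim~1 to $A$ together with all elements $\gamma\to x(\Diamond_i\gamma)$. To check its hypothesis, suppose that $\alpha\wedge\bigwedge_{k<r}(\gamma_k\to c_k)\le b$, where $\alpha\in A$ and $c_k=x(\Diamond_i\gamma_k)$. Then $\alpha\le b\vee\bigvee_k(\neg c_k\wedge\gamma_k)$, so $\Diamond_i\alpha\le b\vee\bigvee_k(\neg c_k\wedge\Diamond_i\gamma_k)$. Applying $x$ gives $\beta\le b$.

\smallskip
For~(i), let $K$ be the model formed by all worlds with this $R$ and $V$. The definition of $R$ and Claim~2 give
\begin{equation}\label{eq:truth}
x(\Diamond_i\alpha)=\bigvee_y\bigl(R(x,y)(i)\wedge y(\alpha)\bigr).
\end{equation}
By induction, $\alpha(K,x)=x(\alpha)$ for all $\alpha\in\Alg$. If $\Gamma$ is finitely satisfiable, Claim~1 applies with $\beta=1$ and $A=\{\gamma^i:\gamma\in\Gamma,\ i\in P\}$. The resulting world satisfies $\Gamma$ in $K$.

For~(ii), form $\Alg$ over crisp models, so that all the $\Diamond_i$ are one operator $\Diamond$ and $R(x,y)$ may be regarded as an element of $B$. If $B=\mathbf2$, then $K$ is crisp and the preceding argument applies. Now let $B$ be $(\omega,2)$-distributive. Let $\Alg_0$ be the countable subalgebra generated from $0,1$ by the Boolean operations and $\Diamond$. Its members are $\{0,1\}$-valued functions. Call a world \emph{sharp} if it maps $\Alg_0$ into $\{0,1\}$. Say that $b\ne0$ \emph{decides} a world $y$ if
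\[
t(y,b)=\{\delta\in\Alg_0:b\le y(\delta)\}
\]
is an ultrafilter of $\Alg_0$. By~\eqref{eq:dist}, each $\beta\in B$ is the join of the elements $b\le\beta$ that decide $y$.

Let $K'$ be the crisp model on the sharp worlds in which $y$ is a successor of $x$ when $R(x,y)=1$. We verify~\eqref{eq:truth} for $K'$; only $\le$ needs proof. Let $x$ be sharp and $\beta=x(\Diamond\alpha)$. Claim~2 gives a world $y$ with $\beta\le R(x,y)\wedge y(\alpha)$. Let $b\le\beta$ decide $y$. For $\delta\in t(y,b)$ we have $b\le x(\Diamond(\delta\wedge\alpha))$. Thus $x(\Diamond\delta)=1$ by sharpness, and
\[
x\bigl(\Diamond(\delta\wedge(b\to\alpha))\bigr)=\bigl(\neg b\wedge x(\Diamond\delta)\bigr)\vee x\bigl(\Diamond(\delta\wedge\alpha)\bigr)=1.
\]
Claim~2 now gives $y'$ with $R(x,y')=1$, $b\le y'(\alpha)$, and $y'(\delta)=1$ for all $\delta\in t(y,b)$. This $y'$ is sharp. The join over $b$ proves~\eqref{eq:truth}, so $\alpha(K',x)=x(\alpha)$ for all sharp $x$.

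Finally, fix $\Gamma$ and $i$, and let $\beta=\bigwedge_G\con(G)(i)$, where $G$ ranges over the finite subsets of $\Gamma$. Let $A$ be the set of finite meets of the $\gamma^i$, $\gamma\in\Gamma$. Claim~1 gives a world $y$ with $\beta\le y(\alpha)$ for all $\alpha\in A$. Let $b\le\beta$ decide $y$. Suppose $\delta\wedge(b\to\alpha)\le c$ with $\delta\in t(y,b)$, $\alpha\in A$ and $c\in B$. Applying $y$ gives $b\le c$. Evaluating at a pointed model where the nonzero function $\delta$ equals $1$ gives $\neg b\le c$. So $c=1$, and Claim~1 provides a world $y'$ that sends all these elements $\delta\wedge(b\to\alpha)$ to $1$. It is sharp, and $b\le\Gamma(K',y')(i)$. The join over $b$ gives $\beta\le\con(\Gamma)(i)$.\qed
\end{proof}

\begin{theorem}\label{thm:adm}
$\F$ is graded compact if and only if $H$ is admissible.
\end{theorem}
\begin{proof}
For $a\ne0$, every model and every formula over $\dn a$ has the form $M^a$ or $\psi^a$. So~\eqref{eq:loc} gives $a\wedge\con(\Gamma)=\con(\Gamma^a)$, where the right-hand side is computed over $\dn a$. Graded compactness therefore passes from $H$ to each $\dn a$, and from the members of a cover back to $H$. Sufficiency now follows from Proposition~\ref{prop:compact} and Lemma~\ref{lem:graded}.

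Assume that $\F$ is graded compact. Let $u$ be the join of all $a$ such that $\dn a\cong\Up(P,B)$ for some finite $P$ and complete $B$. Suppose that $u\ne1$. Write $h=h_u$, and for $\beta\in B_u$ let $X_\beta$ be the space of ultrafilters of $B_u$ that contain $\beta$. For an ultrafilter $U$, let $\rho_U$ be the quotient map of $H$ by the filter $h^{-1}(U)$. Thus $\rho_U(a)=\rho_U(b)$ if and only if $h(a\leftrightarrow b)\in U$.

By~\eqref{eq:eF}, there is a finite $F$ with $h(e_F)\ne u$. Consider the finite subalgebra of $B_u$ generated by $h(e_F)$ and the elements
\[
h(f\leftrightarrow f'),\qquad h\bigl((f\circ f')\leftrightarrow f''\bigr)\qquad(f,f',f''\in F,\ \circ\in\{\wedge,\vee,\to\}).
\]
Choose an atom $\beta\le h(e_F)$ of this subalgebra. For $U\in X_\beta$, the map $\rho_U$ sends $F$ onto the quotient, because $h(e_F)\in U$. The equalities among the images of $F$, and their operation tables, do not depend on $U$. We may therefore identify all these quotients with one finite Heyting algebra $L$, and choose $f_\ell\in F$ for $\ell\in L$ with $\rho_U(f_\ell)=\ell$ for all $U\in X_\beta$.

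For $u<\beta'\le\beta$ in $B_u$, define a homomorphism
\[
\rho^{\beta'}:H\to C(X_{\beta'},L),\qquad\rho^{\beta'}(a)(U)=\rho_U(a).
\]
Its values are locally constant, since $\rho_U(a)=\ell$ means $h(a\leftrightarrow f_\ell)\in U$. Its kernel is the filter $\{a:\beta'\le h(a)\}$. By Lemma~\ref{lem:cont}, this filter has a least element $j$, so the image of $\rho^{\beta'}$ is isomorphic to $\dn j$. Moreover $j\not\le u$, since $\beta'\le h(j)$. To contradict the definition of $u$, it suffices to find $\beta'$ for which $\rho^{\beta'}$ is onto.

For $t\in C(X_\beta,L)$ take a variable $p_t$, and let $t_\ell\in B_u$ correspond to the clopen set $t^{-1}(\ell)$. Put
\[
\Gamma=\{\beta\}\cup\{t_\ell\to\neg_u\neg_u(p_t\leftrightarrow f_\ell):t\in C(X_\beta,L),\ \ell\in L\}.
\]
Let a finite $G\subseteq\Gamma$ involve the distinct maps $t^1,\dots,t^r$. Given $\ell_1,\dots,\ell_r\in L$, assign the value $f_{\ell_i}$ to $p_{t^i}$. Then $G$ has value at least $\beta\wedge\bigwedge_it^i_{\ell_i}$, because $t_\ell\wedge t_{\ell'}=u$ for $\ell\ne\ell'$. These lower bounds have join $\beta$ in $B_u$, so $\beta\le h(\con(G))$. Graded compactness and Lemma~\ref{lem:cont} give $\beta\le h(\con(\Gamma))$. Hence $\beta'=h(\Gamma(m))$ differs from $u$ for some $m$. We have $\beta'\le\beta$ and $\beta'\wedge t_\ell\le h(p_t(m)\leftrightarrow f_\ell)$ for all $t$ and $\ell$. So $\rho^{\beta'}(p_t(m))$ is the restriction of $t$ to $X_{\beta'}$. Every member of $C(X_{\beta'},L)$ is such a restriction, and $\rho^{\beta'}$ is onto. This proves $u=1$.

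For crisp frames, it remains to show that graded compactness over $\Up(P,B)$ implies~\eqref{eq:dist}. Regard each $b_n$ as a constant map on $P$, and let
\[
\Gamma=\{\Diamond^{n+1}\Box0\leftrightarrow b_n:n<\omega\}.
\]
The formulas $\Diamond^{n+1}\Box0$ are two-valued. They realize every pattern of values, as one sees by attaching finite paths of chosen lengths to a root. So $\con(G)=1$ for every finite $G\subseteq\Gamma$, while $\con(\Gamma)$ is the left-hand side of~\eqref{eq:dist}.\qed
\end{proof}

The real interval $[0,1]$ is not admissible: it violates Lemma~\ref{lem:cont} for $a_n=1/n$ and $b=0$.

\section{Lindstr\"om maximality}
\label{sec:max}

Two applications of uniform covering turn Proposition~\ref{prop:key} into a definability result.

\begin{lemma}[Local definability]\label{lem:def}
Let $\Base$ be $\F$ or, for finite $H$, $\FT$. Let $\LL$ be a graded compact invariant extension of $\Base$, and let $\varphi\in\LL(\tau)$ with $\tau$ finite. Then there are a cover $C$ and formulas $\psi_a\in\Base(\tau)$ with $a\wedge\varphi\equiv a\wedge\psi_a$ for all $a\in C$. In particular, $\LL\equiv\Base$ if $H$ is finite.
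\end{lemma}
\begin{proof}
Let $\Theta$ be the set of $\eta\in\Base(\tau)$ such that $\eta\wedge\varphi$ is $\equiv$-equivalent to a formula of $\Base(\tau)$. It is closed under $\vee$. We show that its pointwise join is $1$.

Fix $m$. For finite $G\subseteq\Base(\tau)$ put
\[
\chi_G=\bigwedge_{\psi\in G}\bigl(\psi\leftrightarrow\psi(m)\bigr),\qquad
\theta_G=\chi_G\to\bigl(\varphi\leftrightarrow\varphi(m)\bigr),\qquad a_G=\val(\theta_G).
\]
At any $n$, the values $\chi_G(n)$ form a downward directed family with meet $E(m,n)$. Proposition~\ref{prop:key} and Lemma~\ref{lem:cont} give $\bigvee_G\theta_G(n)=1$. The $\theta_G$ are upward directed, so $\bigvee_Ga_G=1$ by Lemma~\ref{lem:cover}. The formula $\eta_G=a_G\wedge\chi_G$ satisfies $\eta_G\wedge\varphi\equiv\eta_G\wedge\varphi(m)$, and hence belongs to $\Theta$. Since $\eta_G(m)=a_G$, we get $\bigvee_{\eta\in\Theta}\eta(m)=1$.

By Lemma~\ref{lem:cover} again, $C=\{\val(\eta):\eta\in\Theta\}$ is a cover. If $a=\val(\eta)$ and $\eta\wedge\varphi\equiv\psi_a$, then $a\wedge\varphi\equiv a\wedge\eta\wedge\varphi\equiv a\wedge\psi_a$. When $H$ is finite, $\varphi\equiv\bigvee_{a\in C}(a\wedge\psi_a)$, and this is a formula of $\Base(\tau)$.\qed
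\end{proof}

\begin{theorem}[Lindstr\"om maximality]\label{thm:main}
Let $H$ be a complete Heyting algebra, and let frames be crisp or $H$-valued.
\begin{enumerate}[(i)]
\item If an abstract extension $\LL$ of $\F$ is invariant under $H$-bisimulations and is compact or graded compact, then $\LL\le\FP$.
\item If $\F$ is compact, then $\FP$ is its greatest compact invariant extension.
\item If $H$ is admissible, then $\FP$ is the greatest graded compact invariant extension of $\F$. Otherwise $\F$ has no compact or graded compact extension.
\end{enumerate}
\end{theorem}
\begin{proof}
In~(i), $\LL$ is graded compact by Lemma~\ref{lem:graded}. Each of its formulas $\varphi$ has a finite signature, and the pairs $(a,\psi_a)$ of Lemma~\ref{lem:def} form a patch equivalent to $\varphi$. Part~(ii) follows from~(i) and Proposition~\ref{prop:patch}. So does the first assertion of~(iii), by Theorem~\ref{thm:adm}. Finally, both kinds of compactness pass from an extension to $\F$. By Lemma~\ref{lem:graded} and Theorem~\ref{thm:adm}, either one then makes $H$ admissible.\qed
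\end{proof}

Patches are needed over every infinite admissible algebra.

\begin{theorem}\label{thm:finite}
If $H$ is finite, then $\F$ is compact, and $\LL\equiv\F$ for each of its compact invariant extensions $\LL$. If $H$ is infinite and admissible, then $\FP\not\le_1\F$. Consequently, $\F$ is compact and maximal among its compact invariant extensions, for $\le$ or for $\le_1$, if and only if $H$ is finite.
\end{theorem}
\begin{proof}
The first assertion follows from Proposition~\ref{prop:compact} and Lemmas~\ref{lem:graded} and~\ref{lem:def}.

Let $H$ be infinite and admissible. We claim that it has a strictly increasing sequence $(a_n)$. Otherwise the cover witnessing admissibility has a finite subcover. Each $B_a$ is then finite, since an infinite Boolean algebra has a strictly increasing sequence. So $H$ embeds in a finite product of finite algebras $\dn a$, a contradiction.

Put $a=\bigvee_na_n$, $b_n=a\to a_n$ and $v=\bigvee_nb_n$. The $b_n$ increase, and none of them is $1$. The set
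\[
\Gamma=\{a_n\to p:n<\omega\}\cup\{(a\to p)\to v\}
\]
is finitely satisfiable: give $p$ the value $a_n$ for large $n$. Also $\Gamma(m)\le v$ for every $m$. Graded compactness gives $v=1$. Now define
\[
\varphi(m)=\bigwedge_{n<\omega}\bigl(b_n\vee\Box^np(m)\bigr).
\]
We have $b_k\wedge\varphi\equiv b_k\wedge\bigwedge_{n<k}(b_n\vee\Box^np)$ for each $k$, so $\varphi$ is the value of a patch.

Consider the crisp frame $0\to1\to2\to\cdots$. Let $M$ give $p$ the value $1$ everywhere, and let $M_n$ differ from $M$ only in that $p(n)=0$. Then $\varphi(M,0)=1$ and $\varphi(M_n,0)=b_n\ne1$. A formula of modal depth less than $n$ has equal values at these two points. So $\varphi$ is not $1$-equivalent to any formula of $\F$. The last assertion now follows from Theorem~\ref{thm:main}.\qed
\end{proof}

\begin{remark}
In the absence of tests, invariance under two-valued bisimulations would not be enough. Over $H=\mathbf2\times\mathbf2$, the compact logic $\FT$ has that invariance and expresses $p\ne1$. By~\eqref{eq:loc}, a formula of $\F$ that has value $1$ at an isolated point both for $p=(1,0)$ and for $p=(0,1)$ also has value $1$ there for $p=(1,1)$.
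\end{remark}

We turn to Maruyama's language. By~\eqref{eq:dia}, the next theorem contains the main theorem of~\cite{das}.

\begin{theorem}[Maximality with exact truth tests]\label{thm:tests}
Let $H$ be finite, and let frames be crisp or $H$-valued. An abstract extension $\LL$ of $\MM$ is compact and invariant under two-valued bisimulations if and only if $\LL\equiv_1\MM$. In that case $\LL\le\FT$.
\end{theorem}
\begin{proof}
Let $\LL^c$ be the closure of $\LL$ and all truth constants under the connectives and modalities of $\FT$. It is an abstract extension of $\FT$. We first show that, for $\theta\in\LL^c(\tau)$ and $\ell\in H$, the class $[\theta=\ell]$ of pointed models is defined by a two-valued formula of $\LL(\tau)$.

The classes so definable are closed under Boolean operations. By the tests, they include $[\theta=\ell]$ for $\theta\in\LL(\tau)$. For join-irreducible $j\in H$, they are also closed under
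\[
\langle j\rangle Y=\{(M,x):R(x,y)\ge j\text{ for some }y\text{ with }(M,y)\in Y\}.
\]
Indeed, $j$ is join-prime, so if $\delta$ defines $Y$, then $\bigvee_{\ell\ge j}T_\ell\Diamond\delta$ defines $\langle j\rangle Y$. Now use induction on $\theta$. Constants and connectives need only Boolean operations. An element of $H$ is determined by the join-irreducibles below it, and $[\Diamond\theta\ge j]=\langle j\rangle[\theta\ge j]$. The class $[\Box\theta\ge j]$ is the complement of the union of the classes $\langle i\rangle[\theta\not\ge i]$ over the join-irreducible $i\le j$. This completes the induction.

Suppose that $\LL$ is compact and invariant. By what we have just shown, so is $\LL^c$. Lemmas~\ref{lem:graded} and~\ref{lem:def} give $\LL\le\LL^c\equiv\FT$. The same induction, applied to $\MM$ in place of $\LL$, gives $\FT\le_1\MM$. Hence $\LL\equiv_1\MM$.

Conversely, suppose that $\LL\equiv_1\MM$. Then $\LL$ is compact by Proposition~\ref{prop:compact}. Each $T_\ell\varphi$ is $1$-equivalent to a formula of $\MM$, so $\LL$ is invariant by Proposition~\ref{prop:inv}.\qed
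\end{proof}

\begin{corollary}[Definability by a single formula]\label{cor:single}
Let $H$ be finite, let frames be crisp, and let $\LL$ be a compact invariant extension of $\MM$. For $\varphi\in\LL(\tau)$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\varphi\equiv\psi$ for some $\psi\in\MM(\tau)$.
\item For every Heyting subalgebra $S$ of $H$, the formula $\varphi$ takes values in $S$ on all models whose valuations take values in $S$.
\end{enumerate}
\end{corollary}
\begin{proof}
That (i) implies (ii) is an induction on $\psi$. Assume (ii). For a state $x$, the set $S_x=\{\psi(x):\psi\in\MM(\tau)\}$ is a subalgebra of $H$. If $y$ is a successor of $x$ and $\psi(y)=\ell$, then $\Box(T_\ell\psi\to\psi)(x)=\ell$. So $S_y\subseteq S_x$, and the valuation of the submodel generated by $x$ takes values in $S_x$. By (ii) and invariance, $\varphi(x)\in S_x$.

Thus $\{T_0T_1(\varphi\leftrightarrow\psi):\psi\in\MM(\tau)\}$ is unsatisfiable. By compactness, there are $\psi_1,\dots,\psi_r$ such that at each point $\varphi$ agrees with one of them. By Theorem~\ref{thm:tests}, choose $\delta_i\in\MM(\tau)$ with $\delta_i\equiv_1(\varphi\leftrightarrow\psi_i)$. Then $\varphi\equiv\bigvee_i(T_1\delta_i\wedge\psi_i)$.\qed
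\end{proof}

\begin{remark}
The last question of~\cite{das} therefore has a positive answer only for $H=\mathbf2$. For larger finite $H$, a constant outside $\{0,1\}$ violates~(ii). Yet $\FT$ meets all the hypotheses of~\cite{das}. It has the Tarski Union Property because $\FT\equiv_1\MM$, and that property is verified there for $\MM$.
\end{remark}

\section{Conclusion and future work}
\label{sec:end}

Over a complete Heyting algebra, a compact extension of Fitting's logic that is invariant under $H$-bisimulations can only add patchings of modal formulas. Over a finite algebra these give nothing new, while over every infinite admissible algebra they increase expressive power. For Maruyama's finite-valued language, maximality follows from compactness and invariance under two-valued bisimulations, on crisp and on $H$-valued frames.

Theorem~\ref{thm:adm} classifies the algebras with a graded compact logic. For ordinary compactness we have shown that admissibility is necessary and given sufficient conditions in Proposition~\ref{prop:compact}, but we have no exact description. A second question concerns the language with neither constants nor tests, in which the selection axioms cannot be written. A third is whether local definability has an analogue over residuated lattices whose product is not idempotent, where the locality property~\eqref{eq:loc} is no longer available.

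\end{document}
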